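\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\emax}{\overline{\epsilon}}
\newcommand{\emean}{\epsilon_{\mathrm{mean}}}
\newcommand{\eworst}{\epsilon_{\mathrm{worst}}}

\begin{document}
\allowdisplaybreaks

\title{When Can Ties Be Broken Fairly\\ for Linear Codes?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We call a maximum-likelihood decoder fair if all codewords have the same error probability. We show that on a discrete memoryless channel with inputs in a finite field, all linear codes have a fair randomized decoder if and only if the channel is symmetric under translations. For binary inputs, they all have a fair deterministic decoder if and only if the channel is additive given a state known to the receiver; this equivalence fails over every larger field. On the binary erasure channel with erasure probability $0<\delta<1$, some nonzero linear code has a fair deterministic decoder if and only if $\delta/(1-\delta)$ is an algebraic integer whose minimal polynomial splits modulo $2$. Finally, we find the worst-case cost of deterministic decoding on symmetric channels. It vanishes with the code dimension on each such channel exactly when the field is prime.
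\end{abstract}

\section{Introduction}

Suppose that a linear code is used over an erasure channel, and the whole block is erased. A deterministic decoder has to give this output to one codeword. Can the other codewords be compensated through other ties, so that in the end all have the same error probability? The answer turns out to depend on the arithmetic of the erasure probability. For the binary single-parity-check code of length three, compensation is possible at erasure probability $2/3$. At $1/3$ it is impossible, for every nonzero binary linear code of any length.

Such fairness is what turns a bound on the average error probability into a bound on the maximal one, without expurgation. Polyanskiy et al.~\cite[Appendix A]{PPV} obtain it for a class of symmetric channels, using a randomized maximum-likelihood (ML) decoder; see also \cite{Dobrushin,Hof}. Haim, Kochman and Erez~\cite[Theorem 2]{HKE} ask whether the randomization is needed, and remove it for additive channels. These are sufficient conditions. On the negative side, Ahlswede and Gemma~\cite{Ahlswede,AG} study linear codes on general channels, and show by example that the two error criteria can behave differently. We are not aware of a necessary and sufficient condition, for either kind of decoder. Since ties may be broken in favor of the weaker codewords, it is not evident that symmetry is needed at all.

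We prove that it is needed (Theorem~\ref{thm:sym}). Moreover, on any discrete memoryless channel over a finite field that lacks it, there are dithered linear codes of rate bounded away from zero whose average error probability is near zero, while their maximal error probability is near one under every decoder.

For deterministic decoders we prove a converse to the theorem of~\cite{HKE}. With binary inputs, only channels that are additive given a state known to the receiver admit fair decoding of all linear codes (Theorem~\ref{thm:det}). The same holds over any field if erasures are the only single-letter ties. Over every non-binary field it fails without that assumption, and we do not characterize the remaining channels. We then determine the erasure channels on which even one nonzero linear code has a fair deterministic decoder (Theorem~\ref{thm:erasure}), and bound the cost of determinism on symmetric channels (Theorem~\ref{thm:price}).

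\section{Notation and Background}

Throughout, $V(y|x)$ is a memoryless channel with input alphabet $\F_q$, of characteristic $p$, and a finite output alphabet. Each output is possible under some input. A \emph{coset code} (a dithered linear code) is a translate of a linear code $\cC\subseteq\F_q^n$ of dimension $k\ge1$. An ML decoder may break ties in any way, deterministic or random. All ML decoders have the same average error probability $\epsilon$. The maximal error probability $\emax$ depends on the decoder, and an ML decoder is \emph{fair} if $\emax=\epsilon$.

The \emph{mass} of an output $y$ is $\sum_x V(y|x)$. Its \emph{posterior} is the vector $(V(y|x))_{x}$ divided by the mass. For a probability vector $u$ on $\F_q$, let $\mu(u)$ be the total mass of the outputs with posterior $u$. Merging these outputs gives the \emph{reduced channel}
\begin{align}
\hat V(u|x)=\mu(u)u(x),
\end{align}
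whose output word determines the set of ML codewords. Denote
\begin{align}
u^a(x)=u(x-a),\qquad K_u=\{a\in\F_q: u^a=u\}.
\end{align}
An output with uniform posterior is called an \emph{erasure}.

\begin{definition}[Symmetric channels]
A channel is symmetric if $\mu(u^a)=\mu(u)$ for all $u$ and all $a\in\F_q$.
\end{definition}

\begin{definition}[Conditionally additive channels]
A channel is conditionally additive if there are functions $r(y)\in\F_q$ and $s(y)$ that together determine the posterior of $y$, such that the distribution of $(r(Y)-x,\,s(Y))$ given $X=x$ does not depend on $x$.
\end{definition}

In words, the receiver sees the input plus noise, along with a state on which the noise may depend. The two classes are related as follows.

\begin{lemma}\label{lem:split}
A channel is conditionally additive if and only if it is symmetric and, for every $u$, the outputs with posterior $u$ can be partitioned into $|K_u|$ parts of equal mass.
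\end{lemma}
\begin{IEEEproof}
In a conditionally additive channel, fix a state $s$. The $q$ pairs $(r,s)$ have equal mass, and their posteriors are $v^r$ for some $v$. Each translate $u$ of $v$ appears $|K_u|$ times. This gives symmetry, and a partition is obtained by placing one such pair of each state in each part.

Conversely, pick a representative $v$ of each orbit of posteriors under translation, and let the orbit be the state. It comprises $q$ parts of equal mass. Label them by $r\in\F_q$ so that part $r$ has posterior $v^r$. Given $x$, part $r$ has probability $\mu(v)v(x-r)/|K_v|$, which depends only on $r-x$.
\end{IEEEproof}

For example, the binary erasure channel (BEC) is not conditionally additive. It becomes so if its erasure is replaced by two equiprobable letters.

On a symmetric channel, $\cC$ acts on reduced output words by $\uu^{\cc}=(u_1^{c_1},\ldots,u_n^{c_n})$. The stabilizer of $\uu$ is the additive group $K(\uu)=\cC\cap\prod_i K_{u_i}$. The next lemma is the coset-leader argument of \cite{HKE}, with stabilizers taken into account.

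\begin{lemma}\label{lem:orbit}
For a coset code on a symmetric channel, one can assign to each $\uu$ a coset $\Phi(\uu)$ of $K(\uu)$, consisting of ML codewords, with the following property. Under the decoder that chooses uniformly from $\Phi(\uu)$, each orbit of $\cC$ contributes equally to the success probabilities of all codewords. In particular, this decoder is fair.
\end{lemma}
\begin{IEEEproof}
By symmetry,
\begin{align}\label{eq:shift}
\hat V(\uu^{\cc}|\xx+\cc)=\hat V(\uu|\xx)\quad\text{for all }\cc\in\F_q^n .
\end{align}
Thus for $\cc\in\cC$, the ML codewords of $\uu^{\cc}$ are those of $\uu$ shifted by $\cc$. In each orbit choose a word $\uu$ and an ML codeword $\xx$ for it, and set $\Phi(\uu^{\cc})=\xx+\cc+K(\uu)$. This is well defined and commutes with the action of $\cC$. Since $\cC$ acts transitively on the codewords, the claim follows from \eqref{eq:shift}.
\end{IEEEproof}

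\section{Randomized Decoders}

In order to rule out all tie-breaking rules at once, we compare the \emph{average} error probabilities of different cosets of one code. We then embed these cosets, far apart, in a single longer code.

\subsection{Binary Inputs}

We start with the binary case, where the two cosets of the length-two repetition code suffice. (Two-word codes on asymmetric channels are studied in \cite{CLM}.) Let
\begin{align}
\varphi(\omega)=\sum_y V(y|0)^{\frac12+i\omega}\,V(y|1)^{\frac12-i\omega},
\end{align}
where the sum is over outputs possible under both inputs.

\begin{proposition}\label{prop:binary}
For $q=2$,
\begin{align}\label{eq:two}
\epsilon_{\{01,10\}}-\epsilon_{\{00,11\}}
=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{(\operatorname{Im}\varphi(\omega))^2}{\omega^2+1/4}\,d\omega .
\end{align}
If the channel is not symmetric then this is positive, and some linear code of dimension two has no fair ML decoder.
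\end{proposition}
\begin{IEEEproof}
For $A,B>0$, the Fourier transform of $e^{-|t|/2}$ gives
\begin{align*}
\min\{A,B\}=\frac1{2\pi}\int \frac{A^{\frac12+i\omega}B^{\frac12-i\omega}}{\omega^2+1/4}\,d\omega .
\end{align*}
The error probability of a two-word code is half the sum, over outputs, of the smaller likelihood. Summing the numerators gives $|\varphi|^2$ for $\{01,10\}$ and $\varphi^2$ for $\{00,11\}$, which proves \eqref{eq:two}.

If the integral vanishes then $\varphi$ is real. Hence the measure that puts weight $\sqrt{V(y|0)V(y|1)}$ at $\ln(V(y|0)/V(y|1))$ is even, so $\mu(u^1)=\mu(u)$ for all $u$ of full support. The two remaining posteriors then have equal mass, as both rows of $V$ sum to one. So the channel is symmetric.

Suppose that it is not; in particular, its rows differ. Append $N$ zeros to $00$ and $11$, and $N$ ones to $01$ and $10$. The resulting code is linear. By the Bhattacharyya bound, the probability that a word of the wrong pair is at least as likely as the transmitted one vanishes as $N\to\infty$. Uniformly over ML decoders, the mean error probabilities of the two pairs thus tend to $\epsilon_{\{00,11\}}$ and $\epsilon_{\{01,10\}}$, which differ.
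\end{IEEEproof}

\subsection{The Effect of the Dither}

For general $q$ we use the same cosets as inner codes, and compare error exponents. For $a\in\F_q$ and $z=(y,y')$, denote
\begin{subequations}
\begin{align}
P_a(x,z)&=\tfrac1q V(y|x)V(y'|x+a),\\
G_a(\rho)&=\sum_z\Big(\sum_x P_a(x,z)^{\frac1{1+\rho}}\Big)^{1+\rho}.
\end{align}
\end{subequations}

\begin{lemma}\label{lem:gallager}
If $G_a(\rho)=G_0(\rho)$ for all $a\in\F_q$ and all $\rho\in(0,1)$, then the channel is symmetric.
\end{lemma}
\begin{IEEEproof}
The functions are analytic for $\rho>0$, so they also agree at $\rho=j-1$ for every integer $j\ge2$. For $\xx\in\F_q^j$ let
\begin{align*}
B(\xx)=\sum_y\prod_{l=1}^jV(y|x_l)^{1/j}=\sum_u\mu(u)\prod_{l=1}^j u(x_l)^{1/j}.
\end{align*}
Expanding the $j$-th power, $qG_a(j-1)=\sum_{\xx}B(\xx)B(\xx+a\mathbf 1)$. Consequently,
\begin{align}
G_0(j-1)-G_a(j-1)=\frac1{2q}\sum_{\xx}\big(B(\xx)-B(\xx+a\mathbf 1)\big)^2 ,
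\end{align}
and every term must vanish. With $\nu(u)=\mu(u)-\mu(u^a)$, this says that
\begin{align}\label{eq:hell}
\sum_u\nu(u)\prod_{x:\,\alpha_x>0}u(x)^{\alpha_x}=0
\end{align}
for every rational probability vector $\alpha$.

What remains is the uniqueness of the Hellinger transform \cite{Torgersen}, which is simple here. If $\nu\ne0$, let $S$ be maximal among the supports of the vectors $u$ with $\nu(u)\neq0$. For $\alpha$ with support $S$, only vectors with support $S$ contribute to \eqref{eq:hell}, and by continuity \eqref{eq:hell} holds for all real such $\alpha$. The logarithms of two distinct probability vectors on $S$ do not differ by a constant. The products in \eqref{eq:hell} are therefore non-proportional exponential functions on the open simplex, and hence linearly independent. This is a contradiction.
\end{IEEEproof}

For a linear code, let $\emean$ and $\eworst$ be the mean and the maximum of $\epsilon$ over its cosets.

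\begin{proposition}\label{prop:dither}
If the channel is not symmetric, there are $c>0$ and linear codes $\cC_n\subseteq\F_q^{2n}$, for all large $n$, such that
\begin{align}
\eworst\ge e^{-cn}\quad\text{and}\quad \emean/\eworst\to0 .
\end{align}
\end{proposition}
\begin{IEEEproof}
We use Gallager's two bounds for source coding with side information \cite{Gallager}, and derive them in the form needed. By Lemma~\ref{lem:gallager}, there are $\rho\in(0,1)$ and $b\in\F_q$ such that
\begin{align*}
G\triangleq G_b(\rho)>\bar G\triangleq\tfrac1q\textstyle\sum_aG_a(\rho)\ge1 .
\end{align*}
Let $A(z)=\sum_xP_b(x,z)^{1/(1+\rho)}$. Define a distribution $Q$ by $Q(z)=A(z)^{1+\rho}/G$ and $Q(x|z)=P_b(x,z)^{1/(1+\rho)}/A(z)$. Then
\begin{align}\label{eq:tilt}
P_b(x,z)=G\cdot Q(x,z)\,Q(x|z)^\rho .
\end{align}
Let $h$ be the conditional entropy of $X$ given $Z$ under $Q$, in nats. It is positive, since otherwise \eqref{eq:tilt} gives $G=1$. Fix $\zeta\in(0,h/2)$ with $e^{3\rho\zeta}<G/\bar G$, and let $m=\lfloor n(h-2\zeta)/\ln q\rfloor$.

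Let $\cC$ be the kernel of an $m\times n$ matrix, and $\cC_n=\{(\cc,\cc):\cc\in\cC\}$. A coset of $\cC_n$ consists of the words $(\xx,\xx+\ba)$, where $\ba$ is fixed and $\xx$ ranges over a coset of $\cC$. Thus $\emean$ is the error probability in estimating $\xx$ from its coset, $\ba$ and the output $\zz$, where $\xx$ and $\ba$ are uniform and independent.

For a uniformly drawn matrix, each $\xx'\ne\xx$ lies in the coset of $\xx$ with probability $q^{-m}$. By the union bound and $\min\{1,t\}\le t^\rho$, the error probability given $(\xx,\ba,\zz)$ is at most
\begin{align*}
q^{-m\rho}\bigg(\sum_{\xx'}\prod_{i=1}^n\Big(\frac{P_{a_i}(x'_i,z_i)}{P_{a_i}(x_i,z_i)}\Big)^{\frac1{1+\rho}}\bigg)^{\rho}.
\end{align*}
Taking expectations, some matrix satisfies
\begin{align}\label{eq:up}
\emean\le q^{-m\rho}\bar G^n\le q\,\bar G^ne^{-n\rho(h-2\zeta)} .
\end{align}

For this matrix, take the cosets with $\ba=b\mathbf 1$ and fix a deterministic ML decoder for each. Call $(\xx,\zz)$ typical if $|\ln Q(\xx|\zz)+nh|\le n\zeta$. Under $Q^n$, this has probability tending to one. For each $\zz$, at most $q^m$ words $\xx$ are decoded correctly, so typical pairs that are decoded correctly have $Q^n$-probability at most $e^{-n\zeta}$. Summing the product form of \eqref{eq:tilt} over the other typical pairs, we have for large $n$:
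\begin{align}\label{eq:low}
\eworst\ge\tfrac12G^ne^{-n\rho(h+\zeta)} .
\end{align}
Both claims follow from \eqref{eq:up} and \eqref{eq:low}.
\end{IEEEproof}

\subsection{Symmetry Is Necessary}

Call a channel \emph{degenerate} if there is $\gamma\ne1$ in $\F_q$ with $V(\cdot|\gamma a)=V(\cdot|a)$ for all $a$. A channel with distinct rows is not degenerate.

\begin{theorem}[Fair randomized decoding]\label{thm:sym}
The following are equivalent.
\begin{enumerate}
\item The channel is symmetric.
\item Every linear code has a fair ML decoder.
\item For every linear code, all cosets have the same $\epsilon$.
\end{enumerate}
If they fail, there is $R>0$ such that for every $\eta\in(0,1)$, some coset code with $k/n\ge R$ has $\epsilon\le\eta$, while $\emax\ge1-\eta$ for every decoder, ML or not. Unless the channel is degenerate, this code can be taken to be linear.
\end{theorem}
\begin{IEEEproof}
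Lemma~\ref{lem:orbit} and \eqref{eq:shift} show that 1) implies 2) and 3). Assume from now on that the channel is not symmetric; in particular, its rows are not all equal. By Proposition~\ref{prop:dither}, 3) fails.

Let $\bs(\xx)$ be the syndrome of $\xx$ with respect to $\cC_n$, of length at most $2n$. For an integer $\kappa$, consider the coset code
\begin{align}\label{eq:tail}
\big\{(\xx,\;H\bs(\xx)+\mathbf D):\ \xx\in\F_q^{2n}\big\},
\end{align}
where $H$ and $\mathbf D$ have $\kappa n$ rows and are drawn uniformly. For two different syndromes, each coordinate of the tail carries a uniform pair of letters, whose expected Bhattacharyya coefficient is some $\beta<1$. Thus for some $H$ and $\mathbf D$, the syndrome can be decoded from the tail with average error probability at most $q^{2n}\beta^{\kappa n}$. Fix $\kappa$ with $q^2\beta^\kappa<e^{-c}$. Decoding first the syndrome and then $\xx$ shows that the code \eqref{eq:tail} has average error probability at most
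\begin{align*}
\emean+q^{2n}\beta^{\kappa n}=o(\eworst).
\end{align*}

Now take the direct product of $J=\lceil \ln(1/\eta)/\eworst\rceil$ copies of this code. Its rate is $R=2/(2+\kappa)$, and its average error probability is $J\cdot o(\eworst)\le\eta$ for large $n$. Consider the codewords for which $\xx$ lies in the worst coset in all $J$ blocks. They have identical tails. Under any decoder, their mean success probability is therefore at most $(1-\eworst)^J\le\eta$.

For a non-degenerate channel we may set $\mathbf D=\mathbf 0$. The only change is that for two linearly dependent syndromes, the pair of tail letters is $(a,\gamma a)$, in some order, with $a$ uniform and $\gamma\ne1$. Its expected Bhattacharyya coefficient is again below one, and we take $\beta$ to be the largest of these values. With $\eta<1/2$, this refutes 2).

Finally, let the channel be degenerate. Then $\gamma\neq0$, as the rows are not all equal. Take the code spanned by a word $\mathbf g$ that lists every field element $N$ times. By the Bhattacharyya bound, the error probability of the zero word vanishes as $N\to\infty$, uniformly over ML decoders. But $\mathbf g$ and $\gamma\mathbf g$ have the same output distribution, so one of them has error probability at least $1/2$. Again, 2) fails.
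\end{IEEEproof}

\begin{remark}
The symmetry has to match the field. Take the eight-letter typewriter channel, whose inputs are the vertices of an $8$-cycle and whose output is a uniformly chosen incident edge. It is additive over $\Z_8$. However, a translation-invariant graph of degree two on $\F_8$ is a union of $4$-cycles. Thus for every labeling of the inputs by $\F_8$, there are linear codes with $\epsilon\le\eta$ and $\emax\ge1-\eta$.
\end{remark}

\section{Deterministic Decoders}

\subsection{Conditionally Additive Channels}

\begin{theorem}[Fair deterministic decoding]\label{thm:det}
On a conditionally additive channel, every coset code has a fair deterministic ML decoder.

Conversely, assume that each output other than an erasure has a unique most likely input, as is always the case for $q=2$. If every linear code has a fair deterministic ML decoder, then the channel is conditionally additive. For $q=2$, it is enough to assume this of the codes of dimension at most two.
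\end{theorem}
\begin{IEEEproof}
For the first part, repeat the proof of Lemma~\ref{lem:orbit} with the letters $(r,s)$ in place of the posteriors, and the action $(r,s)^a=(r+a,s)$. All stabilizers are now trivial, so $\Phi$ selects a single codeword.

For the converse, the channel is symmetric by Theorem~\ref{thm:sym}, or by Proposition~\ref{prop:binary} when $q=2$. A posterior $u$ with a unique maximum has $K_u=\{0\}$. By Lemma~\ref{lem:split}, it remains to partition the erasures into $q$ parts of equal mass. Consider the code with $n=k=1$. The decisions on all other outputs are forced, and by symmetry they contribute equally to the success probabilities of all inputs. The decisions of a fair decoder on the erasures thus form the required partition.
\end{IEEEproof}

\subsection{Compensation Through Other Ties}

Over larger fields, an output may tie some of the inputs without being an erasure. Such outputs can make up for an indivisible erasure, in all codes.

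\begin{proposition}\label{prop:exotic}
For every $q\ge3$ there is a channel that is not conditionally additive, on which every coset code has a fair deterministic ML decoder.
\end{proposition}
\begin{IEEEproof}
Let $L=4q^3$ and $D=q+(q-1)L$. The channel has a single erasure, of probability $q/D$. Its other outputs are pairs $(a,j)$, with $a\in\F_q$ and a label $j\in\{1,\ldots,L\}$. Given $x$, the pair $(a,j)$ has probability $1/D$ if $a\ne x$, and zero otherwise. The channel is symmetric, and by Lemma~\ref{lem:split} it is not conditionally additive.

Measure probabilities in units of $D^{-n}$, and discard output words that are consistent with no codeword. A word $\yy$ with erased set $E$ has weight $q^{|E|}$ under each of its $\ell(\yy)$ consistent codewords, all of which are ML. The group $\cC$ acts on output words, keeping the labels. The stabilizer of $\yy$ is the subcode $\cC_E$ supported in $E$. Under uniform tie-breaking, the orbit of $\yy$ therefore gives each codeword the \emph{integer} weight $q^{|E|}/|\cC_E|$.

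If $0<|E|\le n/2$, the number $L^{n-|E|}$ of label patterns is divisible by $|\cC_E|$. On such words, we use the labels to implement the uniform choice of Lemma~\ref{lem:orbit} deterministically. They then contribute equally to all codewords.

Call the remaining words \emph{light} if $E=\emptyset$ and \emph{heavy} if $|E|>n/2$. Start from uniform tie-breaking on both kinds. Then give each heavy $\yy$ entirely to one consistent codeword $\xx$, and repay each other consistent codeword $\xx'$ as follows. Choose $a_i\notin\{x_i,x'_i\}$ for $i\in E$, which is possible since $q\ge3$. Replacing the erasures by pairs $(a_i,j_i)$ produces $L^{|E|}$ light words, consistent with both codewords. In each of them, move a share $(q/L)^{|E|}/\ell(\yy)$ from $\xx$ to $\xx'$. The total weight of every codeword is unchanged.

A light word $\yy'$ and a set $E$ determine $\yy$. Hence the share of $\yy'$ taken from any one codeword is at most
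\begin{align*}
\sum_{E:\,|E|>n/2}(q/L)^{|E|}\le 2^n(2q)^{-n}\le\frac1{\ell(\yy')},
\end{align*}
and all shares remain non-negative. Now only light words are shared. Each has weight one, and each codeword receives an integer total from them. By the integrality of bipartite flows, they can be assigned whole, to consistent codewords, with the same totals.
\end{IEEEproof}

\subsection{Erasure Channels}

By Theorem~\ref{thm:det}, on an erasure channel some linear codes have no fair deterministic decoder. We now find when at least one code has such a decoder. Related integrality arguments appear in the simulation of fair dice by a bounded number of biased coin flips~\cite{Dice}.

\begin{theorem}[Erasure channels]\label{thm:erasure}
Consider the $q$-ary erasure channel with erasure probability $\delta\in(0,1)$, and let $t=\delta/(1-\delta)$. Some linear code with $k\ge1$ has a fair deterministic ML decoder if and only if $t$ is an algebraic integer whose minimal polynomial $f$ satisfies
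\begin{align}\label{eq:split}
f(T)\equiv T^a(T+1)^b \pmod p
\end{align}
for some integers $a,b\ge0$.
\end{theorem}
\begin{IEEEproof}
\emph{Necessity.} In units of $(1-\delta)^n$, an output with erased set $E$ has probability $t^{|E|}$ under each consistent codeword. The success probability of $\xx$ is thus $S_{\xx}(t)$, where $S_{\xx}\in\Z[T]$ counts the consistent outputs decoded to $\xx$ by their number of erasures. The coefficient of $T^n$ is one for a single codeword and zero for the others. By fairness, $t$ is then a root of a monic integer polynomial. Hence $f$ is monic with integer coefficients, and it divides each $S_{\xx}-S_{\mathbf 0}$ in $\Z[T]$.

The number of possible outputs with erased set $E$ is a power of $q$. It equals one exactly when the code vanishes outside $E$. If the code has $z$ identically zero coordinates, it follows that
\begin{align*}
\sum_{\xx}(S_{\xx}-S_{\mathbf 0})\equiv\sum_{\xx}S_{\xx}\equiv T^{n-z}(T+1)^z \pmod p .
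\end{align*}
As $f$ divides the left-hand side, \eqref{eq:split} holds.

\emph{Sufficiency.} By \eqref{eq:split}, $t^a(1+t)^b=p\,g(t)$ for an integer polynomial $g$ of degree less than $a+b$. Write $q=p^m$, raise this identity to the power $2m$, and divide by $t^{2m(a+b)}$. With $\lambda=1/t$ and $z=2mb$, we obtain
\begin{align}\label{eq:w}
(1+\lambda)^z=q^2w,\qquad w=\sum_{j=1}^{J}w_j\lambda^j,
\end{align}
for some $J$ and integers $w_j$. Note that there is no constant term.

Let the messages be the points $(\alpha,\beta)\in\F_q^2$. The codeword holds $N$ copies of $\beta-\gamma\alpha$ for each $\gamma\in\F_q$, followed by $z$ zeros. In units of $\delta^n$, an output with $j$ unerased letters has probability $\lambda^j$. There are three kinds of outputs.
\begin{itemize}
\item Those that reveal $\beta-\gamma\alpha$ for at least two values of $\gamma$. They determine the message, and contribute equally to all messages.
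\item Those that reveal it for no $\gamma$. They tie all messages, and their total weight is $(1+\lambda)^z$.
\item Those that reveal it for exactly one $\gamma$. They tie the $q$ points of a line of slope $\gamma$. For $j\ge1$, each such line has the same number $c_j\ge\binom Nj$ of outputs with $j$ unerased letters.
\end{itemize}
Write $c_j=\sum_{\iota\in\F_q}c_{j,\iota}$ with integers $c_{j,\iota}\ge\lfloor c_j/q\rfloor$. Let each line of slope $\gamma$ give $c_{j,\alpha+\gamma}$ of these outputs to its point with first coordinate $\alpha$. Every point lies on one line of each slope, so it receives exactly $c_j$ outputs for each $j$.

Give all outputs of the second kind to the origin. By \eqref{eq:w}, it is now ahead of the other points by $q^2w$. Join the origin to each other point by a path of at most two steps along lines of finite slope. At each step and for each $j\le J$, pass $w_j$ outputs of that line with $j$ unerased letters forward (or $|w_j|$ backward, if $w_j<0$). No count changes by more than $2q^2|w_j|$, so for large $N$ all counts remain non-negative. Every point now holds the same surplus $w$, and the decoder is fair.
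\end{IEEEproof}

\begin{remark}
For the BEC, the rational values allowed by \eqref{eq:split} are exactly $\delta=1/2,\,2/3,\,3/4,\ldots$ The value $\delta=1-1/\sqrt2$ is allowed, since $f=T^2+2T-1$. The value $\delta=(3-\sqrt5)/2$ is not, since $f=T^2+T-1$. For every $q$, the allowed set is countable and dense: for positive integers $A,B$, the positive root of $T^2+pj(AT-B)$ is an allowed value of $t$, and it tends to $B/A$ as $j\to\infty$.
\end{remark}

\begin{remark}
For the binary single-parity-check code of length three at $\delta=2/3$, the fully erased output has probability $8/27$. Each of the six pairs of codewords shares one further output, of probability $4/27$. Give the former to the zero word. Let each other word take the output it shares with the zero word, and the one it shares with its cyclic successor. This is the decoder promised in the introduction.
\end{remark}

\section{The Cost of Determinism}

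When exact fairness is out of reach, we may still ask how close a deterministic decoder can come. The second part below uses the forest rounding known from scheduling and fair allocation \cite{LST,BD}.

\begin{theorem}\label{thm:price}
Consider a coset code of dimension $k\ge1$ and minimum distance $d$, on a symmetric channel.
\begin{enumerate}
\item Some deterministic ML decoder satisfies $\emax\le\frac p{p-1}\,\epsilon$.
\item Assume that $K_u=\{0\}$ for all outputs other than erasures, as is always the case for prime $q$. Let the total erasure probability be $\delta\in(0,1)$, and $\theta=\max\{\delta,1-\delta\}$. Then some deterministic ML decoder satisfies
\begin{align}\label{eq:price}
\emax\le\epsilon+\delta^d\theta^{n-d}\le\big(1+2\theta^{k-1}\big)\epsilon .
\end{align}
\end{enumerate}
For every $q$, there are a symmetric channel and a linear code for which all deterministic decoders have $\emax\ge\frac p{p-1}\epsilon>0$. If $q$ is not prime, this happens on one fixed channel for every $k$, at rate above $1/2$.
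\end{theorem}
\begin{IEEEproof}
For the first part, choose any element of $\Phi(\uu)$. Given $\xx$, this decoder can err only if $\Phi(\uu)\ne\{\xx\}$. On that event, the fair decoder of Lemma~\ref{lem:orbit} errs with probability at least $1-1/p$, since $|\Phi(\uu)|$ is a power of $p$.

For the second part, form a bipartite graph that joins $\uu$ to each $\xx\in\Phi(\uu)$ by an edge of weight $\hat V(\uu|\xx)/|\Phi(\uu)|$, omitting zero weights. The weights at each codeword sum to $1-\epsilon$, and those at $\uu$ sum to its maximal likelihood. As long as there is a cycle, alternately add and subtract a common amount along it until some edge vanishes. All sums are kept, and we end with a forest.

Root each tree that has an edge at a codeword, and decode each output word in it to its parent. A codeword then loses only the edge to its own parent $\uu$. Such a word has $|\Phi(\uu)|>1$, so its erased set supports a nonzero word of $\cC$. It thus has $j\ge d$ erasures, and probability at most $\delta^j(1-\delta)^{n-j}\le\delta^d\theta^{n-d}$. This proves the first inequality in \eqref{eq:price}. For the second, erasing the support of a minimum-weight word makes $|\Phi(\uu)|\ge2$, so $\epsilon\ge\delta^d/2$; and $n-d\ge k-1$ by the Singleton bound.

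For the last claim, let the channel output the coset $x+\F_p$ with probability $\delta\in(0,1)$, and $x$ itself otherwise. Take the code of length $n=2k-1$ with words
\begin{align*}
(a,\ a+b_1,\ a+\xi b_1,\ \ldots,\ a+b_{k-1},\ a+\xi b_{k-1}),
\end{align*}
where $\xi\notin\F_p$ is fixed; for prime $q$, take $k=1$. The only codewords in $\F_p^n$ are the $p$ constant ones. Hence the output determines the codeword unless all $n$ letters are cosets, in which case $p$ codewords are tied. Thus $\epsilon=(1-1/p)\delta^n$, while every deterministic decoder has $\emax\ge\delta^n$.
\end{IEEEproof}

\begin{remark}
The two values of $\delta$ left out of the second part are simple. If $\delta=0$, the channel is conditionally additive. If $\delta=1$, then $\epsilon=1-q^{-k}$. Thus over a prime field, on every symmetric channel, the factor lost by deterministic decoding tends to one exponentially in $k$, uniformly over coset codes.
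\end{remark}

\end{document}
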